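\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bound for a Combined Latent\\ and Logistic Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suh, Huo, Heim and Seversky model the log-odds of the links in a citation network as the sum of an intercept, a low-rank positive semidefinite matrix and a sparse matrix.
Their main theorem is a non-asymptotic error bound for the penalized likelihood estimator.
We give a short, self-contained proof of this theorem, with the same conditions on the tuning parameters and with explicit constants.
The proof needs neither a subspace decomposition of the low-rank error nor a cone condition.
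Because the estimated latent matrix is positive semidefinite, each eigenvalue of the truth minus the estimate is at most the corresponding eigenvalue of the truth.
The rest consists of scalar inequalities and one application of Cauchy--Schwarz.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $n$ papers and the undirected network formed by the citations among them.
Many links can be explained by a few shared topics, while others are particular to the two papers involved.
Suh, Huo, Heim and Seversky \cite{suh} describe the first kind by a low-rank matrix $L$ and the second by a sparse matrix $S$, and estimate both by a penalized logistic likelihood.
Their main result \cite[Theorem 4.4]{suh} bounds the Frobenius error of the estimator $(\widehat\alpha,\widehat L,\widehat S)$ of the truth $(\alpha^*,L^*,S^*)$, where $\alpha$ is an intercept.
It allows $L^*$ to be only approximately of low rank and $S^*$ to be only approximately sparse.

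The proof in \cite{suh} adapts that of Agarwal, Negahban and Wainwright \cite[Theorem 1]{anw} for linear observations, and these two papers are the closest to ours.
From them we keep the starting point, a comparison of the objective at the estimator and at the truth, and the use of an entrywise bound to control the interaction between the components.
The differences are the following.
\begin{enumerate}
\item The earlier proofs use the singular subspaces of $L^*$ to split the error in $L$ into a part of rank at most $2k$ and a remainder.
They then need a lemma on the behavior of the nuclear norm under this splitting (\cite[Lemma 8.2]{suh}, quoted from \cite{anw}).
We use no inequality for the nuclear norm.
On positive semidefinite matrices it equals the trace, so the penalty merges with the noise into one linear term, which we read off in an eigenbasis of the error.

\item The earlier proofs bound the interaction by a multiple of the whole penalty, evaluated at the error.
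They control that quantity through a second lemma, the cone condition (\cite[Lemma 8.3]{suh}).
We add the interaction to the noise acting on $S$, after which this step is not needed.
\end{enumerate}
In place of the two lemmas we use only Weyl's monotonicity principle, whose two-line proof is included.

The ingredients have precedents in low-rank recovery.
Oymak, Mohan, Fazel and Hassibi \cite{omfh} reduce matrix problems to vector problems by passing to the singular values of the error, and Zhang \cite{zhang} has recently done so for the matrix Lasso.
Both rely on Mirsky's singular value inequality, which takes more work to prove than Weyl's principle.
Wang, Xu and Tang \cite[Theorem 5]{wxt} use, for noiseless recovery, the fact that $L^*-\widehat L$ has at most $\operatorname{rank}(L^*)$ positive eigenvalues when both matrices are positive semidefinite.
Our eigenvalue step is a quantitative form of that fact.
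For a single nuclear norm penalty, Koltchinskii, Lounici and Tsybakov \cite[Theorem 1]{klt} already avoid a cone condition, by working with the subdifferential of the nuclear norm.
Our bound for the entries of $S$ is the usual triangle inequality from the analysis of the Lasso (see, e.g., \cite{brt}).
The contribution here is to combine these ideas into a direct proof of the full theorem.

Section \ref{sec:model} recalls the model and Section \ref{sec:estimate} the estimator.
Section \ref{sec:theorem} states the assumptions and the error bound.
Section \ref{sec:discussion} discusses the scope of the argument, and Section \ref{sec:appendix} contains the proof.

\section{Model Formulation}
\label{sec:model}

Let $X\in\{0,1\}^{n\times n}$ be the adjacency matrix of the network; it is symmetric and has zero diagonal.
A parameter is a triple $(\alpha,L,S)$, where $\alpha\in\mathbb R$, the $n\times n$ matrices $L$ and $S$ are symmetric, and $L$ is positive semidefinite, written $L\succcurlyeq0$.
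With $\one$ the all-ones vector, the true parameter determines
\[
\Theta^*=\alpha^*\one\one^T+L^*+S^*,
\qquad
P^*_{ij}=\frac{\exp(\Theta^*_{ij})}{1+\exp(\Theta^*_{ij})}\quad(1\le i,j\le n).
\]
In the model, the $X_{ij}$ with $i<j$ are independent Bernoulli variables with means $P^*_{ij}$.
The error bound is deterministic, so this distribution plays no role in its proof.

We write $\langle U,V\rangle=\tr(U^TV)$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.
The entrywise norms are $\|U\|_\infty=\max_{i,j}|U_{ij}|$ and $\|U\|_1=\sum_{i,j}|U_{ij}|$.
Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.

\section{Estimation}
\label{sec:estimate}

For tuning parameters $\delta,\gamma>0$, the estimator analyzed in \cite{suh} minimizes
\begin{equation}
\label{eq:objective}
\Phi(\alpha,L,S)=h\big(\alpha\one\one^T+L+S\big)+\delta\|L\|_*+\gamma\|S\|_1,
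\quad
h(\Theta)=\frac1n\sum_{i,j}\Big\{\log\big(1+\exp(\Theta_{ij})\big)-X_{ij}\Theta_{ij}\Big\}.
\end{equation}
We put $\widehat\Theta=\widehat\alpha\one\one^T+\widehat L+\widehat S$.
The only consequence of optimality that we need is
\begin{equation}
\label{eq:compare}
\Phi\big(\widehat\alpha,\widehat L,\widehat S\big)\le\Phi\big(\alpha^*,L^*,S^*\big).
\end{equation}

The diagonal of $S$ calls for a convention.
Section 3 of \cite{suh} leaves it unpenalized, but there the likelihood involves only the pairs $i<j$.
The loss $h$ of their theorem includes the pairs $(i,i)$ and is strictly increasing in each $S_{ii}$, so a free, unpenalized diagonal would leave no minimizer.
One can penalize the diagonal, as in \eqref{eq:objective}, or require $S^*$ and $\widehat S$ to have zero diagonals, in which case the two penalties agree.
Both conventions give \eqref{eq:compare}, so both are covered.

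\section{Non-asymptotic error bound of the estimator}
\label{sec:theorem}

We use the three assumptions of \cite{suh}, the first in a weaker form.
As in the proof given there, the other two apply to both the truth and the estimator.
For the estimator, they can be enforced as constraints in the minimization.

\begin{assumption}[\textbf{Strong convexity}]
\label{ass:1}
For some $\tau>0$, we have $\nabla^2h(\Theta)\succcurlyeq\tau I_{n^2}$ at every $\Theta$ on the segment from $\Theta^*$ to $\widehat\Theta$.
\end{assumption}

\begin{assumption}[\textbf{Centering}]
\label{ass:2}
The matrices $L=L^*$ and $L=\widehat L$ satisfy $JL=L$, where $J=I_n-\frac1n\one\one^T$. Equivalently, $\one^TL=0$.
\end{assumption}

\begin{assumption}[\textbf{Spikiness and bounded intercept}]
\label{ass:3}
For constants $\kappa,C>0$, we have $\|L^*\|_\infty,\|\widehat L\|_\infty\le\kappa/n$ and $|\alpha^*|,|\widehat\alpha|\le C\kappa$.
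\end{assumption}

In \cite{suh}, Assumption \ref{ass:1} is stated without a restriction on $\Theta$.
Some restriction is necessary, because the curvature of the logistic loss tends to zero at infinity.
Section \ref{sec:discussion} gives an explicit $\tau$ for which our version holds.

The quantity to be bounded is the total squared error
\[
e^2=\big\|(\widehat\alpha-\alpha^*)\one\one^T\big\|_F^2+\big\|\widehat L-L^*\big\|_F^2+\big\|\widehat S-S^*\big\|_F^2 .
\]

\begin{theorem}
\label{thm:main}
Let $(\widehat\alpha,\widehat L,\widehat S)$ be the estimator, or any parameter satisfying \eqref{eq:compare}.
Suppose that Assumptions \ref{ass:1}--\ref{ass:3} hold and that
\begin{equation}
\label{eq:tuning}
\delta\ge2\Big\|\frac1n(X-P^*)\Big\|_{op},
\qquad
\gamma\ge2\Big\|\frac1n(X-P^*)\Big\|_\infty+4\kappa\tau\,\frac{Cn+1}{n}.
\end{equation}
Then, for all integers $0\le k\le n$ and $0\le s\le n^2$, and every set $M$ of at most $s$ matrix indices,
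\begin{equation}
\label{eq:bound}
e^2\le\frac{\delta^2}{\tau^2}
+\frac{\delta^2}{\tau^2}\bigg\{9k+6\,\frac\tau\delta\sum_{j=k+1}^n\sigma_j(L^*)\bigg\}
+\frac{\gamma^2}{\tau^2}\bigg\{9s+6\,\frac\tau\gamma\sum_{(i,j)\notin M}|S^*_{ij}|\bigg\}.
\end{equation}
\end{theorem}

In particular, Theorem 4.4 of \cite{suh} holds with the universal constants $c_1=1$ and $c_2=c_3=9$.
The three terms of \eqref{eq:bound} come from the intercept, the latent component and the sparse component, in this order.
If $L^*$ has rank at most $k$ and $S^*$ is supported on $M$, the two sums vanish and we obtain
\[
e^2\le\frac{(1+9k)\delta^2+9s\gamma^2}{\tau^2}.
\]

\section{Discussion}
\label{sec:discussion}

We close with two comments, neither of which is used in the proof.

First, the argument is short because it exploits two features of the problem in \cite{suh}: the latent matrices are positive semidefinite, and the curvature bound has no tolerance term.
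It applies unchanged to any twice continuously differentiable loss satisfying Assumption \ref{ass:1}, with $-\nabla h(\Theta^*)$ in place of $(X-P^*)/n$.
The theorem of \cite{anw} also covers rectangular matrices, restricted strong convexity and other decomposable penalties.
We do not claim to reprove it in that generality.

Second, $\tau$ can be chosen without knowing the estimator.
Let $(\widehat\alpha,\widehat L,\widehat S)$ minimize $\Phi$ under the constraints in Assumptions \ref{ass:2} and \ref{ass:3}, with $\gamma\ge2\|\nabla h(\Theta^*)\|_\infty$.
A minimizer exists because $h\ge0$, the pair $(\alpha,L)$ ranges over a compact set, and the penalty on $S$ is coercive.
If $\widehat S_{ij}>0$, stationarity in $S_{ij}=S_{ji}$ gives $\nabla h(\widehat\Theta)_{ij}=-\gamma<\nabla h(\Theta^*)_{ij}$.
Since $\nabla h(\Theta)_{ij}$ is an increasing function of $\Theta_{ij}$ alone, it follows that
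$\widehat\alpha+\widehat L_{ij}<\widehat\Theta_{ij}<\Theta^*_{ij}$.
These inequalities are reversed if $\widehat S_{ij}<0$, and $\widehat\Theta_{ij}=\widehat\alpha+\widehat L_{ij}$ if $\widehat S_{ij}=0$.
Hence all entries along the segment from $\Theta^*$ to $\widehat\Theta$ are bounded in absolute value by $\rho=\max\{\|\Theta^*\|_\infty,\,C\kappa+\kappa/n\}$, and Assumption \ref{ass:1} holds with
\[
\tau=\frac1n\,\frac{\exp(\rho)}{(1+\exp(\rho))^2}.
\]

\section{Appendix}
\label{sec:appendix}

We recall Weyl's principle in Section \ref{app:pre} and prove Theorem \ref{thm:main} in Section \ref{app:proof}.

\subsection{Preliminary}
\label{app:pre}

The following lemma and its proof are classical.

\begin{lemma}[\textbf{Weyl}]
\label{lem:weyl}
If $B$ and $L$ are symmetric $n\times n$ matrices and $L-B\succcurlyeq0$, then $\lambda_j(B)\le\lambda_j(L)$ for every $j$.
\end{lemma}

\begin{proof}
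By counting dimensions, the span of the first $j$ eigenvectors of $B$ and the span of the last $n-j+1$ eigenvectors of $L$ share a unit vector $v$.
Then $\lambda_j(B)\le v^TBv\le v^TLv\le\lambda_j(L)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\begin{proof}
Put
\[
A=(\alpha^*-\widehat\alpha)\one\one^T,\qquad
B=L^*-\widehat L,\qquad
E=S^*-\widehat S,\qquad
G=\nabla h(\Theta^*)=\tfrac1n(P^*-X).
\]
Since $L^*,\widehat L\succcurlyeq0$, we have $\|L^*\|_*-\|\widehat L\|_*=\tr B$.
Taylor's theorem with Assumption \ref{ass:1}, followed by \eqref{eq:compare}, therefore gives
\[
\frac\tau2\|A+B+E\|_F^2-\langle G,A+B+E\rangle
\le h(\widehat\Theta)-h(\Theta^*)
\le\delta\tr B+\gamma\|S^*\|_1-\gamma\|\widehat S\|_1 .
\]
By Assumption \ref{ass:2}, $\langle A,B\rangle=0$, so $\|A+B+E\|_F^2=e^2+2\langle A+B,E\rangle$.
With $V=G-\tau(A+B)$, the inequality becomes
\begin{equation}
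\label{eq:basic}
\frac\tau2e^2\le\langle G,A\rangle+\langle G+\delta I_n,B\rangle
+\sum_{i,j}\Big\{V_{ij}E_{ij}+\gamma|S^*_{ij}|-\gamma|\widehat S_{ij}|\Big\}.
\end{equation}
By \eqref{eq:tuning} and Assumption \ref{ass:3}, we have $\|G\|_{op}\le\delta/2$ and
$\|V\|_\infty\le\|G\|_\infty+2\tau(C\kappa+\kappa/n)\le\gamma/2$.
We bound the three terms of \eqref{eq:basic} in turn.

\medskip\noindent\emph{The intercept.}
Since $|\one^TG\one|\le n\delta/2$ and $\|A\|_F=n|\alpha^*-\widehat\alpha|$,
\begin{equation}
\label{eq:A}
\langle G,A\rangle\le\frac\delta2\|A\|_F .
\end{equation}

\noindent\emph{The latent component.}
Write $B=\sum_j\lambda_ju_ju_j^T$ with orthonormal $u_j$ and $\lambda_1\ge\dots\ge\lambda_n$.
Since $L^*-B=\widehat L\succcurlyeq0$, Lemma \ref{lem:weyl} gives $\lambda_j\le\lambda_j(L^*)=\sigma_j(L^*)$.
Each number $\delta+u_j^TGu_j$ lies in $[0,3\delta/2]$, so
\begin{equation}
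\label{eq:B}
\langle G+\delta I_n,B\rangle=\sum_j\big(\delta+u_j^TGu_j\big)\lambda_j
\le\frac{3\delta}2\sum_j\min\big\{|\lambda_j|,\sigma_j(L^*)\big\}.
\end{equation}

\noindent\emph{The sparse component.}
We have $V_{ij}E_{ij}\le\frac\gamma2|E_{ij}|$.
The triangle inequalities $|S^*_{ij}|-|\widehat S_{ij}|\le|E_{ij}|$ and $|E_{ij}|\le|S^*_{ij}|+|\widehat S_{ij}|$ then give, respectively, the two bounds in
\begin{equation}
\label{eq:E}
V_{ij}E_{ij}+\gamma|S^*_{ij}|-\gamma|\widehat S_{ij}|\le\frac{3\gamma}2\min\big\{|E_{ij}|,|S^*_{ij}|\big\}.
\end{equation}

Insert \eqref{eq:A}--\eqref{eq:E} into \eqref{eq:basic}.
Bound each minimum by its first argument when $j\le k$ in \eqref{eq:B} or $(i,j)\in M$ in \eqref{eq:E}, and by its second argument otherwise.
With
\[
R^2=\delta^2+9k\delta^2+9s\gamma^2,
\qquad
T=\delta\sum_{j>k}\sigma_j(L^*)+\gamma\sum_{(i,j)\notin M}|S^*_{ij}|,
\]
we obtain
\[
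\tau e^2\le\delta\|A\|_F+3\delta\sum_{j\le k}|\lambda_j|+3\gamma\sum_{(i,j)\in M}|E_{ij}|+3T
\le R\,e+3T
\le\frac\tau2e^2+\frac{R^2}{2\tau}+3T .
\]
The middle step is Cauchy--Schwarz, since $e^2=\|A\|_F^2+\sum_j\lambda_j^2+\sum_{i,j}E_{ij}^2$.
Thus $e^2\le R^2/\tau^2+6T/\tau$, which is \eqref{eq:bound}.
\end{proof}

\end{document}
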